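# On diagonal subdifferential operators in spaces of nonpositive curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a real bifunction on a closed convex subset of a Hadamard space. Assume that it vanishes on the diagonal, is convex and lower semicontinuous in its second argument, and is either monotone, or concave and upper semicontinuous in its first argument. In Euclidean space, every monotone vector field is the diagonal subdifferential of such an $f$, and its trajectories may rotate forever. We prove that both facts depend on flatness.

First, a Hadamard manifold on which every smooth monotone vector field arises in this way is flat. Second, if the curvature is at most $-\kappa<0$ and the equilibrium problem has a solution $p$, then every trajectory satisfies
$$d(x(t),x(t+h))\le 300\max\{\kappa^{-1/2},2d(x(0),p)\}\sqrt{h/t}$$
and converges weakly to a solution in the sense of Minty. The order $\sqrt{h/t}$ is optimal, and no smoothness, Lipschitz bound or strict monotonicity is needed. Third, in a locally compact space every trajectory of a solvable problem approaches a flat convex set, and all such trajectories converge if and only if the space contains no flat triangle.

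As a consequence, on a negatively curved Hadamard manifold the projected subgradient method, with square summable but nonsummable steps, converges for every solvable problem of this kind, provided that its iterates and subgradients stay bounded.

**Key words:** Equilibrium problem, diagonal subdifferential, monotone vector field, Hadamard space, nonexpansive semigroup, subgradient method.

**Mathematics Subject Classification (2020):** 90C33, 47H05, 47H20, 53C23.

## 1 Introduction

Let $X$ be a Hadamard manifold, i.e. a complete, simply connected, finite dimensional Riemannian manifold of nonpositive curvature, and write $\log_x=\exp_x^{-1}$. Take a nonempty closed convex set $C\subset X$ and a bifunction $f:C\times C\to\mathbb R$ with $f(x,x)=0$. The *diagonal subdifferentials* of $f$ at $x\in C$ are

$$R_f(x)=\{v\in T_xX:\ -f(y,x)\ge\langle v,\log_xy\rangle\ \ \forall y\in C\},\tag{1}$$

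$$S_f(x)=\{v\in T_xX:\ f(x,y)\ge\langle v,\log_xy\rangle\ \ \forall y\in C\}.\tag{2}$$

The zeros of $S_f$ are the solutions of the *equilibrium problem* $\mathrm{EP}(f,C)$, which asks for $p\in C$ with $f(p,y)\ge0$ for all $y\in C$. The zeros of $R_f$ form the set of *Minty solutions*,
$$Z(f)=\{p\in C:\ f(y,p)\le0\ \ \forall y\in C\}.$$
A vector field $V$, possibly set-valued, is *monotone* if $\langle u,\log_xy\rangle+\langle v,\log_yx\rangle\le0$ whenever $u\in V(x)$ and $v\in V(y)$. It is *strongly monotone* if $0$ can be replaced by $-\mu d(x,y)^2$ for some $\mu>0$.

Iusem and Svaiter [15] proved that in a Banach space, under reflexivity or a constraint qualification, $R_f$ is maximal monotone for two classes of bifunctions: the concave-convex ones, and the monotone ones which are convex in the second argument. The question which they left open about $S_f$ was settled in [6]. These results turn equilibrium problems into monotone variational inequalities. In a linear space one can also go back. A single-valued monotone $V$ equals $S_f$ for $f(x,y)=\langle V(x),y-x\rangle$, and Krauss [19] represented every maximal monotone operator by a skew-symmetric saddle function.

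Equilibrium problems in linear spaces therefore inherit the poor dynamics of monotone operators. For $f(x,y)=x_1y_2-x_2y_1$ on $\mathbb R^2$, the trajectories of $\dot x\in-S_f(x)$ are circles around the solution, and the subgradient method moves away from it. In general only the averages of a trajectory converge [3]. Convergence of the subgradient method requires a further hypothesis, such as paramonotonicity [14, 24]. The case $f(x,y)=\phi(y)-\phi(x)$ is much better. If $\phi$ has a minimizer, the trajectories have speed $O(1/t)$ [7] and converge weakly [9]; see [22, 2] for gradient flows in Hadamard spaces.

Monotone vector fields and equilibrium problems have both been studied in nonpositive curvature, e.g. in [21, 11, 17, 16, 10], with results parallel to the linear ones. It is known that the usual passage from $V$ to $f$ breaks down there, since the functions $\langle v,\log_x(\cdot)\rangle$ are all convex only when $X$ is flat [20]. This does not exclude that some other bifunction represents $V$.

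We will show that in general no bifunction of the two classes does. Every nonflat Hadamard manifold carries a smooth, strongly monotone field which is not a diagonal subdifferential (Theorem 2). Our main results show that the additional structure of diagonal subdifferentials forces their trajectories to dissipate. When the curvature is at most $-\kappa<0$ and $Z(f)\ne\emptyset$, we obtain an estimate of order $\sqrt{h/t}$ for $d(x(t),x(t+h))$. Its constant depends only on $\kappa$ and the initial distance to a solution (Theorem 3). The order is sharp, and weak convergence to a point of $Z(f)$ follows (Theorem 4). Both conclusions fail for general monotone fields, as a rotation of the hyperbolic plane shows.

For solvable problems in a locally compact space, we prove that all persistent motion takes place in flat convex sets (Theorem 5). On manifolds without flat triangles, this removes the paramonotonicity hypothesis from the subgradient method, when its iterates and subgradients are bounded (Theorem 6). We know of no earlier result in which curvature replaces such a hypothesis.

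Most of our arguments are metric, and we recall next the required background. A *Hadamard space* is a complete geodesic space in which the point $[y,z]_s$ at fraction $s$ of a geodesic from $y$ to $z$ satisfies

$$d(x,[y,z]_s)^2\le(1-s)d(x,y)^2+s\,d(x,z)^2-s(1-s)d(y,z)^2.\tag{3}$$

Convexity is understood along geodesics. For $\kappa>0$, the space is CAT$(-\kappa)$ if its triangles are no thicker than those with the same sides in the plane of curvature $-\kappa$. Examples are complete trees, infinite dimensional hyperbolic spaces, and Hadamard manifolds with sectional curvature at most $-\kappa$. We measure the departure from flatness by the *excess*

$$E(x;y,z)=\tfrac12d(x,y)^2+\tfrac12d(x,z)^2-\tfrac14d(y,z)^2-d(x,[y,z]_{1/2})^2\ \ge0.\tag{4}$$

A *flat triangle* is a convex subset isometric to a nondegenerate solid Euclidean triangle. A bounded sequence *converges weakly* to $x$ if its projections onto each geodesic segment through $x$ converge to $x$. In a locally compact space this is ordinary convergence. We will use the following known facts; see [1] for (i) and (iv), Theorem 14 of [23] for (ii), and II.2.9–2.10 of [8] for (iii).

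**Theorem 1.** *Let $X$ be a Hadamard space.*

*i) $d(x_1,x_3)^2+d(x_2,x_4)^2\le d(x_1,x_2)^2+d(x_2,x_3)^2+d(x_3,x_4)^2+d(x_4,x_1)^2$ for all $x_1,\dots,x_4\in X$.*

*ii) A family of bounded closed convex sets with the finite intersection property has nonempty intersection.*

*iii) If $E(x;y,z)=0$, then $x,y,z$ lie on a geodesic or are the vertices of a flat triangle.*

*iv) Bounded sequences have weakly convergent subsequences, and lower semicontinuous convex functions are sequentially weakly lower semicontinuous. Let $Z$ be nonempty, closed and convex. If $d(x_n,p)$ is nonincreasing for each $p\in Z$ and all weak cluster points of $(x_n)$ lie in $Z$, then $(x_n)$ converges weakly to a point of $Z$.*

Our approach rests on an inequality for three points of the graph of $R_f$. In a flat space it is the average of two monotonicity inequalities. In a curved space it says that moving one vertex of a triangle along the flow can reduce the excess only as fast as the flow contracts two of the sides. The total contraction is finite, so triangles with vertices on a trajectory must become flat.

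## 2 A three-point inequality for the diagonal subdifferential operators

From now on $X$ is a Hadamard space, $C\subset X$ is nonempty, closed and convex, and $f:C\times C\to\mathbb R$. We number the assumptions as in [15].

A1) For each $y\in C$, the function $f(\cdot,y)$ is concave and upper semicontinuous.

A2) For each $x\in C$, the function $f(x,\cdot)$ is convex and lower semicontinuous.

A3) $f$ vanishes on the diagonal of $C\times C$.

A4) $f$ is monotone, i.e. $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.

We call $f$ *admissible* if it satisfies (A2), (A3) and at least one of (A1), (A4). Besides $\phi(y)-\phi(x)$ with $\phi$ convex and lower semicontinuous, an example is $a(x)b(y)-a(y)b(x)$, where $a,b\ge0$ are continuous, $a$ is concave and $b$ is convex.

By (A2), $Z(f)$ is closed and convex. Also, $f(y,\cdot)$ is bounded below near $y$, so convexity gives $f(y,\cdot)\ge-c_y(1+d(y,\cdot))$ for some constant $c_y$.

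**Proposition 1.** *Let $f$ be admissible. Take $x,y\in C$ and $\lambda\in\mathbb R$, and put $y_s=[x,y]_s$.*

*i) $f(y,x)\le\liminf_{s\downarrow0}f(y_s,x)/s$.*

*ii) If $s\in(0,1)$ and $f(y_s,x)\le-s\lambda$, then $f(y_s,y)\ge(1-s)\lambda$.*

*iii) If $f(x,y_s)\ge s\lambda$ for all $s\in(0,1]$, then $f(y,x)\le-\lambda$.*

*Proof.* By (A2) and (A3),

$$0\le(1-s)f(y_s,x)+sf(y_s,y),\tag{5}$$

which gives (ii). Under (A4), it also gives $(1-s)f(y_s,x)/s\ge f(y,y_s)$, and (i) follows by lower semicontinuity. For (iii), take $s=1$.

Under (A1), we have $f(y_s,x)\ge sf(y,x)$, which gives (i). We also have $0\ge(1-s)f(x,y_s)+sf(y,y_s)$. In the situation of (iii) this yields $f(y,y_s)\le-(1-s)\lambda$, and we let $s\downarrow0$. □

Taking $\lambda=0$, we see that every solution of $\mathrm{EP}(f,C)$ belongs to $Z(f)$. On a manifold, $\lambda=\langle v,\log_xy\rangle$ gives $S_f\subset R_f$. By (ii), both inclusions are equalities when $f$ is upper semicontinuous in its first argument.

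We need a substitute for the elements of $R_f(x)$ in a metric space. A continuous function $u:C\to\mathbb R$ will be called a *slope at $x\in C$* if
$$f(y,x)\le-u(y),\qquad f([x,y]_s,y)\ge(1-s)u(y)\qquad\forall y\in C,\ s\in(0,1).$$
On a manifold, $\langle v,\log_x(\cdot)\rangle$ is a slope at $x$ for each $v\in R_f(x)$, by Proposition 1(ii).

**Proposition 2.** *Let $f$ be admissible, and let $u,v,w$ be slopes at $x,y,z$ respectively. Then*

$$u([y,z]_{1/2})+\tfrac12v(x)+\tfrac12w(x)\le0.\tag{6}$$

*In particular,*

$$u(y)+v(x)\le0.\tag{7}$$

*Proof.* Put $m=[y,z]_{1/2}$ and $x_s=[x,m]_s$. Then
$$(1-s)u(m)\le f(x_s,m)\le\tfrac12f(x_s,y)+\tfrac12f(x_s,z)\le-\tfrac12v(x_s)-\tfrac12w(x_s).$$
Letting $s\downarrow0$ proves (6). The choice $z=y$, $w=v$ gives (7). □

Slopes are supplied by the resolvent of $f$, which was constructed in [11, 17] under additional hypotheses.

**Proposition 3.** *Let $f$ be admissible, $w\in X$ and $\tau>0$. There is a unique point $x=J_\tau w\in C$ such that*

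$$2\tau f(y,x)\le d(y,w)^2-d(x,w)^2\qquad\forall y\in C.\tag{8}$$

*The function*

$$u_{\tau,w}(y)=\frac{d(x,y)^2+d(x,w)^2-d(y,w)^2}{2\tau}\tag{9}$$

*is a slope at $x$. If $X$ is a Hadamard manifold, then $\tau^{-1}\log_xw\in R_f(x)$, and $R_f$ is maximal monotone.*

*Proof.* Put $F(y,x)=2\tau f(y,x)+d(x,w)^2-d(y,w)^2$. For $y\in C$ and $\varepsilon>0$, the set $\{x\in C:F(y,x)\le\varepsilon\}$ is closed, convex and bounded. By Theorem 1(ii), existence follows once we show that finitely many of these sets always meet.

Suppose that those given by $y_1,\dots,y_n$ and $\varepsilon$ do not. Then the convex set
$$\{t\in\mathbb R^n:\ \exists x\in C\text{ with }F(y_i,x)\le t_i\ \ \forall i\}$$
is disjoint from $(-\infty,\varepsilon]^n$. Separation gives a probability vector $(\lambda_i)$ with $\sum_i\lambda_iF(y_i,x)\ge\varepsilon$ for all $x\in C$. By successive averaging along geodesics we get $z\in C$ such that $g(z)\le\sum_i\lambda_ig(y_i)$ for every convex $g$. Now $\sum_i\lambda_if(y_i,z)$ is at most $f(z,z)=0$ under (A1), and at most $\sum_{i,j}\lambda_i\lambda_jf(y_i,y_j)\le0$ under (A4). Since $d(\cdot,w)^2$ is convex, $\sum_i\lambda_iF(y_i,z)\le0$, a contradiction.

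Next, let $x$ satisfy (8), and define
$$\lambda(y)=-\lim_{s\downarrow0}\frac{d([x,y]_s,w)^2-d(x,w)^2}{2\tau s}.$$
Proposition 1(i) and (8) give $f(y,x)\le-\lambda(y)$. Clearly $\lambda([x,y]_s)=s\lambda(y)$, and $\lambda\ge u_{\tau,w}$ by (3). Proposition 1(ii) now shows that (9) is a slope at $x$. If $x'$ also satisfies (8), then (7) reads $d(x,x')^2\le0$, proving uniqueness.On a manifold, $\lambda(y)=\tau^{-1}\langle\log_xw,\log_xy\rangle$, so $\tau^{-1}\log_xw\in R_f(x)$. Monotonicity of $R_f$ is (7). If $(z,v)$ is monotonically related to $R_f$, take $w=\exp_zv$ and $x=J_1w$. By (3),
$$d(x,z)^2\le\langle\log_xw,\log_xz\rangle+\langle\log_zw,\log_zx\rangle\le0.$$
Thus $z=x$ and $v\in R_f(z)$. □

So the passage from $f$ to a maximal monotone $R_f$ survives on manifolds. The reverse passage does not.

**Theorem 2.** *A Hadamard manifold $X$ is flat if and only if every smooth monotone vector field on $X$ equals $S_f$ for some admissible $f:X\times X\to\mathbb R$.*

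*More precisely, suppose that the curvature tensor is nonzero at $p$, and let $C$ be a closed convex neighborhood of $p$. Then there is a smooth, strongly monotone field $V$ on $X$ such that no admissible $f:C\times C\to\mathbb R$ satisfies $V(x)\in R_f(x)$ for all $x\in C$.*

*Proof.* In the flat case take $f(x,y)=\langle V(x),y-x\rangle$. Since $S_f\subset R_f$, it remains to prove the second statement.

Identify $X$ with $T_pX$ through $\log_p$, and let $\mathcal R$ be the curvature tensor at $p$. In these normal coordinates the Christoffel symbols satisfy

$$\Gamma_x(h,h)=\tfrac23\mathcal R(x,h)h+O(|x|^2|h|^2).\tag{10}$$

Choose $a,b\in T_pX$ with $u:=\mathcal R(a,b)b\ne0$. Using the inner product of $T_pX$, define the one-form
$$\omega_x(h)=\langle u,\ h-\tfrac23\mathcal R(h,x)x\rangle.$$
Its coordinate derivative satisfies $(\partial_h\omega)_x(h)=\frac23\langle u,\mathcal R(x,h)h\rangle$. Hence (10) gives
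$$(\nabla_h\omega)_x(h)=(\partial_h\omega)_x(h)-\omega_x(\Gamma_x(h,h))=O(|x|^2|h|^2).$$
Multiply $\omega$ by a smooth function of compact support which equals $1$ near $p$, and let $W$ be the dual vector field. With $r=d(p,\cdot)$, there is $c$ such that $|\langle\nabla_hW,h\rangle|\le4c\,r^2\|h\|^2$ on all of $X$. By (3), the Hessian of $r^2$ is at least $2$, so that of $r^4$ is at least $4r^2$. Therefore, for each $\varepsilon>0$, the field
$$V=W+c\operatorname{grad}r^4+\varepsilon^2\operatorname{grad}r^2$$
is strongly monotone, and $V(p)=u$.

Let $\gamma$ be the geodesic with $\gamma(0)=\varepsilon a$ and $\gamma'(0)=b$. Put $y=\gamma(\varepsilon)$, $z=\gamma(-\varepsilon)$ and $m=\gamma(0)$. These points are at distance $O(\varepsilon)$ from $p$, so they lie in $C$ for small $\varepsilon$. Integrating along the geodesic $\sigma:[0,1]\to X$ from $p$ to $y$, we get
$$-\langle u,y\rangle-\langle V(y),\log_yp\rangle=\int_0^1\langle\nabla_{\sigma'}V,\sigma'\rangle\,dt=O(\varepsilon^4),$$
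and similarly for $z$. If $V\subset R_f$ on $C$, then (6) at the points $p,y,z$ yields

$$\langle u,\ m-\tfrac12(y+z)\rangle\le O(\varepsilon^4),\tag{11}$$

with a constant independent of $f$. On the other hand, Taylor's formula and (10) give
$$m-\tfrac12(y+z)=-\tfrac12\varepsilon^2\gamma''(0)+O(\varepsilon^4)=\tfrac13\varepsilon^3u+O(\varepsilon^4).$$
This contradicts (11) when $\varepsilon$ is small. □

## 3 The semigroup generated by an admissible $f$

In this section $f$ is admissible. We first express (6) in terms of distances only.

**Proposition 4.** *Fix $\tau>0$, and write $J=J_\tau$ and $a_n=J^na$ for $a\in C$. Then $J$ is nonexpansive on $C$, and*

$$d(Ja,p)^2+d(Ja,a)^2\le d(a,p)^2\qquad\forall p\in Z(f).\tag{12}$$

*Moreover, for all $a,b,c\in C$ and all integers $k,M\ge1$,*

$$\begin{aligned}&\sum_{m=1}^M\big[E(a_m;b_m,c_m)-E(a_{m+k};b_m,c_m)\big]\\&\quad\le\frac12\sum_{j=1}^k\big[d(a_j,b)^2-d(a_{M+j},b_M)^2+d(a_j,c)^2-d(a_{M+j},c_M)^2\big].\end{aligned}\tag{13}$$

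*Proof.* Put $U_a=2\tau u_{\tau,a}$ and $\delta(a,b)=d(a,b)^2-d(Ja,Jb)^2$. By (7), and by Theorem 1(i) for the points $a,Ja,Jb,b$,

$$0\le-U_a(Jb)-U_b(Ja)\le\delta(a,b).\tag{14}$$

Thus $J$ is nonexpansive. If $p\in Z(f)$, then $Jp=p$ by (8), and so $U_p=0$. The first inequality in (14) then gives (12).

Let $e$ be the midpoint of $Jb$ and $Jc$. From (4) and (9),
$$E(a;Jb,Jc)-E(Ja;Jb,Jc)=U_a(e)-\tfrac12U_a(Jb)-\tfrac12U_a(Jc).$$
By (6), $U_a(e)\le-\frac12U_b(Ja)-\frac12U_c(Ja)$. Using (14) twice, we conclude that

$$E(a;Jb,Jc)-E(Ja;Jb,Jc)\le\tfrac12\delta(a,b)+\tfrac12\delta(a,c).\tag{15}$$

Apply (15) to $a_{m+j-1},b_{m-1},c_{m-1}$, and add over $1\le j\le k$ and $1\le m\le M$. The left side telescopes in $j$ and the right side in $m$, which gives (13). □

We now define the trajectories. The next two propositions adapt standard arguments of Crandall and Liggett [12], Kobayashi [18] and Bénilan [5]; see also [22, 10].

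**Proposition 5.** *For $x\in C$, the limit $T_tx=\lim_{\tau\downarrow0}J_\tau^{\lfloor t/\tau\rfloor}x$ exists, uniformly for $t$ in bounded intervals. The maps $T_t$ form a semigroup of nonexpansive maps of $C$, continuous in $t$, which fix each point of $Z(f)$. For $y\in C$ and $0\le s\le t$,*

$$2\int_s^tf(y,T_rx)\,dr\le d(T_sx,y)^2-d(T_tx,y)^2.\tag{16}$$

*Proof.* Suppose first that $x=J_\rho w$ with $w\in C$, and put $S=d(x,w)/\rho$. For $y=J_\tau x$ we have $u_{\tau,x}(x)=d(x,y)^2/\tau$, while $u_{\rho,w}(y)\ge-S\,d(x,y)$ by the triangle inequality. So (7) gives $d(x,J_\tau x)\le\tau S$ for every $\tau>0$.

Let $q_{k,n}=d(J_\sigma^kx,J_\tau^nx)^2$. Nonexpansiveness gives $q_{k,0}\le(k\sigma S)^2$ and $q_{0,n}\le(n\tau S)^2$. For $k,n\ge1$, (7) gives $(\sigma+\tau)q_{k,n}\le\tau q_{k-1,n}+\sigma q_{k,n-1}$. By induction,
$$q_{k,n}\le S^2\big[(k\sigma-n\tau)^2+k\sigma^2+n\tau^2\big].$$
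This proves locally uniform convergence to an $S$-Lipschitz curve.

Such points $x$ are dense in $C$. Indeed, since (9) is a slope,
$$d(J_\rho w,w)^2\le-\rho f(w,J_\rho w)\le\rho\,c_w\big(1+d(J_\rho w,w)\big),$$
so $J_\rho w\to w$ as $\rho\downarrow0$. Nonexpansiveness extends the convergence and the continuity to all $x\in C$, and gives the semigroup property. Points of $Z(f)$ are fixed by each $J_\tau$, hence by $T_t$.

Finally, $x_n=J_\tau^nx$ satisfies $2\tau f(y,x_n)\le d(x_{n-1},y)^2-d(x_n,y)^2$. Summation and Fatou's lemma give (16). □

We call $t\mapsto T_tx$ a *trajectory* of $f$.

**Proposition 6.** *Let $X$ be a Hadamard manifold, and let $z:[0,\infty)\to C$ be continuous. Suppose that*

$$d(z(t),y)^2-d(z(s),y)^2\le-2\int_s^t\langle v,\log_yz(r)\rangle\,dr\tag{17}$$

*for all $0\le s\le t$, $y\in C$ and $v\in R_f(y)$. Then $z(t)=T_tz(0)$. In particular, every locally absolutely continuous solution of $\dot z\in-R_f(z)$ is a trajectory.*

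*Proof.* Let $x_n=J_\tau^nz(0)$. Use (17) with $y=x_n$ and $v=\tau^{-1}\log_{x_n}x_{n-1}$. By convexity of $d(z(r),\cdot)^2$,
$$\tau\big[d(z(t),x_n)^2-d(z(s),x_n)^2\big]\le\int_s^t\big[d(z(r),x_{n-1})^2-d(z(r),x_n)^2\big]dr.$$
Add over $\lfloor s/\tau\rfloor<n\le\lfloor t/\tau\rfloor$ and let $\tau\downarrow0$. With $Q(r,r')=d(z(r),T_{r'}z(0))^2$, we obtain
$$\int_s^t\big[Q(t,r)-Q(s,r)+Q(r,t)-Q(r,s)\big]dr\le0.$$
For $t=s+h$, the left side is the derivative in $s$ of the integral of $Q$ over $[s,s+h]^2$. This integral is therefore nonincreasing in $s$. Dividing by $h^2$ and letting $h\downarrow0$, we get $Q(s,s)\le Q(0,0)=0$.

A solution of the differential inclusion satisfies (17) because $R_f$ is monotone. □

## 4 Convergence of the trajectories for a negatively curved $X$

In negative curvature, the excess controls the area. Let $A(x,y,z)$ be the area of the Euclidean triangle with sides $a=d(x,y)$, $b=d(x,z)$, $c=d(y,z)$. By Heron's formula,

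$$16A^2=\big((a+b)^2-c^2\big)\big(c^2-(a-b)^2\big).\tag{18}$$

**Proposition 7.** *Let $X$ be CAT$(-\kappa)$ and $L\ge\kappa^{-1/2}$. If the distances between $x,y,z$ are at most $L$, then $A(x,y,z)^2\le7L^2E(x;y,z)$.*

*Proof.* The space is also CAT$(-L^{-2})$, so after rescaling we may assume $\kappa=L=1$. Put
$$s=\tfrac14(a+b)^2,\qquad t=\tfrac14(a-b)^2,\qquad w=\tfrac14c^2,\qquad\mu=d(x,[y,z]_{1/2})^2.$$
Then $t\le w\le s\le1$, $A^2=(s-w)(w-t)$ and $E=s+t-w-\mu$.

The hyperbolic formula for the median gives $2\cosh\sqrt\mu\,\cosh(c/2)\le\cosh a+\cosh b$. With $\psi(u)=\log\cosh\sqrt u$, this reads $\psi(\mu)\le\psi(s)+\psi(t)-\psi(w)$. The product expansion of $\cosh$ gives
$$\psi(u)=\sum_{k\ge1}\log\Big(1+\frac{u}{\pi^2(k-1/2)^2}\Big).$$
Hence $0<\psi'\le\frac12$ and $-\psi''\ge(1+\pi^2/4)^{-2}\ge\frac1{13}$ on $[0,1]$. It follows that
$$\frac E2\ge\psi(s+t-w)+\psi(w)-\psi(s)-\psi(t)=-\int_0^{s-w}\!\!\int_0^{w-t}\psi''(t+\alpha+\beta)\,d\beta\,d\alpha\ge\frac{A^2}{13}.\qquad\square$$

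We come to the main estimate. In a Hilbert space, (12) gives $d(J_\tau^nx,J_\tau^{n+k}x)=O(k/\sqrt n)$, which yields nothing in the limit $\tau\downarrow0$. Negative curvature replaces $k$ by $\sqrt k$.

**Theorem 3.** *Let $X$ be a complete CAT$(-\kappa)$ space with $\kappa>0$, and let $f$ be admissible. Take $p\in Z(f)$ and $x\in C$, and put $L=\max\{\kappa^{-1/2},2d(x,p)\}$. Then, for all $\tau>0$ and all integers $n,k\ge1$,*

$$d(J_\tau^nx,J_\tau^{n+k}x)\le300\,L\sqrt{k/n}.\tag{19}$$

*Consequently, for all $t,h>0$,*

$$d(T_tx,T_{t+h}x)\le300\,L\sqrt{h/t}.\tag{20}$$

*Proof.* Write $x_n=J_\tau^nx$ and $D_n(k)=d(x_n,x_{n+k})$. By Proposition 4, $D_n(k)$ is nonincreasing in $n$, and $D_n(k)\le L$. Adding the inequalities (12) gives

$$D_n(1)^2\le L^2/(4n).\tag{21}$$

Given integers $N\ge0$ and $h\ge1$, apply (13) with $a=x_{N+h}$, $b=x_N$, $c=x_{N+2h}$ and $k=h$. Since $a_{m+h}=c_m$, the subtracted excesses vanish, and we obtain

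$$\sum_{m>N}E(x_{m+h};x_m,x_{m+2h})\le h\max_{j\le2h}D_N(j)^2.\tag{22}$$

We will find many triangles of large area at the scale where (19) is worst. Fix $\bar n$, and let $W$ be the supremum of $nD_n(k)^2/k$ over $1\le n\le\bar n$ and even $k\ge2$. We claim that $W\le(284L)^2$.

We may assume $W>50L^2$. The supremum is attained at some pair $(n,k)$, because $D_n(k)\le L$. Put
$$P=D_n(k)^2=Wk/n,\qquad N=\lceil10n/11\rceil.$$
Since $P\le L^2$, we have $n>50k\ge100$. Thus there are at least $n/20$ integers $m$ with $N<m\le n-k$.

For $N\le m\le n$, (21) gives $D_m(1)\le0.06\sqrt P$. By the definition of $W$ and the triangle inequality, these $m$ satisfy

$$D_m(j)^2\le1.1\,Pj/k\ \ (j\text{ even}),\qquad D_m(j)\le\big(\sqrt{1.1\,j/k}+0.06\big)\sqrt P\ \ (\text{all }j).\tag{23}$$

In particular, $D_N(j)^2\le2.4P$ for $j\le2k$.

Now fix $m$ with $N<m\le n-k$. Put $y_i=x_{m+ik/2}$ for $0\le i\le4$, and $d_{ij}=d(y_i,y_j)/\sqrt P$. By (23) and the monotonicity of $D_m(j)$ in $m$,
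$$1\le d_{02}^2,\ d_{13}^2,\ d_{24}^2\le1.1,\qquad d_{04}^2\le2.2,\qquad0.81\ge d_{01}\ge d_{12}\ge d_{23}\ge d_{34}.$$
Also $d_{12}\ge\frac12$, because $d_{12}+d_{23}\ge d_{13}\ge1$.

If $d_{04}\ge\frac14$, then (18) gives
$$16A(y_2,y_0,y_4)^2\ge(4-2.2)\big(\tfrac1{16}-0.05^2\big)P^2\ge P^2/10.$$
If $d_{04}<\frac14$, then $d_{03}\le d_{01}+\frac14$. Theorem 1(i), applied to $y_0,y_1,y_2,y_3$, gives $2\le3d_{01}^2+(d_{01}+\frac14)^2$, whence $d_{01}\ge0.63$. In this case (18) gives
$$16A(y_1,y_0,y_2)^2\ge(1.13^2-1.1)(1-0.31^2)P^2\ge P^2/10.$$
In both cases, Proposition 7 yields
$$\frac{P^2}{160}\le7L^2\big[E(y_2;y_0,y_4)+E(y_1;y_0,y_2)\big].$$

Add these inequalities over $m$, and use (22) with $h=k$ and with $h=k/2$. The result is
$$\frac n{20}\cdot\frac{P^2}{160}\le7L^2\cdot\frac{3k}2\cdot2.4P.$$
Hence $W=nP/k\le80640L^2\le(284L)^2$, as claimed.

Since $\bar n$ was arbitrary, $D_n(k)\le284L\sqrt{k/n}$ for all $n\ge1$ and all even $k$. For odd $k$ we add one step and use (21), which proves (19). Letting $\tau\downarrow0$ gives (20). □

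**Theorem 4.** *Under the assumptions of Theorem 3, $T_tx$ converges weakly to a point of $Z(f)$ as $t\to\infty$. The convergence is in the metric if $C$ is locally compact. The limit solves $\mathrm{EP}(f,C)$ if $f$ is upper semicontinuous in its first argument. If $y\in C$ and $f(y,\cdot)$ is $G$-Lipschitz with $G>0$, then*

$$f(y,T_tx)\le600\,L\sqrt{G\,d(T_tx,y)/t}\qquad\forall t>0.\tag{24}$$

*Proof.* The distance from $T_tx$ to each point of $Z(f)$ is nonincreasing. Suppose that $t_n\to\infty$ and $T_{t_n}x$ converges weakly to $z$, and fix $y\in C$. By (16) and (20), there are $r_n\in[t_n,t_n+1]$ with $\limsup_nf(y,T_{r_n}x)\le0$. By (20) again, $T_{r_n}x$ converges weakly to $z$. Hence $f(y,z)\le0$, and so $z\in Z(f)$.

Theorem 1(iv) now gives weak convergence along each increasing unbounded sequence of times. Interlacing two sequences shows that the limit does not depend on the sequence. The next two assertions follow from the remarks before Theorem 1 and after Proposition 1.

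For (24), take $h>0$ and let $\eta=300L\sqrt{h/t}$. By (16) and (20),
$$h\big(f(y,T_tx)-G\eta\big)\le d(T_tx,y)\,\eta.$$
If $T_tx\ne y$, choose $h=d(T_tx,y)/G$. Otherwise (24) follows from (A3). □

We show next that the order in (20) cannot be improved. Realize the hyperbolic plane of curvature $-1$ as the set of points
$$x=(x_0,x_1,x_2)=(\cosh\rho,\ \sinh\rho\cos\theta,\ \sinh\rho\sin\theta).$$
For $0<r\le1$, let $C$ be the ball $\{\sinh\rho\le r\}$, and define
$$f(x,y)=x_1y_2-x_2y_1+r^2(y_0-x_0).$$
Unit speed geodesics satisfy $y''=y$. So the second derivative of $f(x,\cdot)$ along them is $x_1y_2-x_2y_1+r^2y_0$, which is nonnegative on $C\times C$. Since $f$ is skew-symmetric, it satisfies (A1)–(A4). The center of $C$ is a solution.

By Proposition 6, the trajectories are given by $\dot\theta=-1$ and $\dot\rho=-r^2\sinh\rho$. Start on the boundary of $C$, and take $t=r^{-2}$ and $h=\pi$. As $\cosh\rho\le\sqrt2$ on $C$, we have $\sinh\rho(t)\ge re^{-\sqrt2}$. The points $T_tx$ and $T_{t+h}x$ lie on opposite rays from the center, so
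$$d(T_tx,T_{t+h}x)\ge\rho(t)\ge\frac{re^{-\sqrt2}}{\sqrt2}\ge\frac1{11}\sqrt{h/t}.$$
Here $L\le2$, and $h/t=\pi r^2$ takes every value in $(0,\pi]$. The initial distance to the solution is at most $r$, so the example also shows that $\kappa^{-1/2}$ cannot be omitted from $L$.

## 5 Limit behavior of the trajectories for a locally compact $X$

Many spaces of interest contain flat triangles. This happens for positive definite matrices of order at least two, and for the product spaces on which two-player games are posed. Theorem 3 does not apply to them, but (13) still locates their limit sets. The use of recurrence below follows Dafermos and Slemrod [13].

**Theorem 5.** *Let $X$ be a locally compact Hadamard space.*

*i) Let $f$ be admissible with $Z(f)\ne\emptyset$, and let $x\in C$. There is a closed convex set $F\subset C$, isometric to a convex subset of a Hilbert space, such that each $T_t$ maps $F$ isometrically into itself and $d(T_tx,F)\to0$.*

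*ii) If, in addition, $C$ contains no flat triangle, then $T_tx$ converges to a point of $Z(f)$.*

*iii) If $X$ contains a flat triangle, then some admissible $f$ on a compact convex subset has a solution and a nonconstant periodic trajectory.*

*Proof.* i) Closed balls are compact, so the bounded trajectory has a cluster point $a=\lim_nT_{s_n}x$. We may choose the times so that $t_n=s_{n+1}-s_n\to\infty$. Then
$$d(T_{t_n}a,a)\le d(a,T_{s_n}x)+d(T_{s_{n+1}}x,a)\to0.$$
Let $H=\{y\in C:T_{t_n}y\to y\}$. This set contains $a$, is closed, and is mapped into itself by each $T_t$. For $y,z\in H$, the nonincreasing function $d(T_ty,T_tz)$ tends to $d(y,z)$ along $(t_n)$. So each $T_t$ is isometric on $H$. If $m=[y,z]_{1/2}$, then the distances from $T_{t_n}m$ to $y$ and to $z$ are at most $d(y,z)/2+o(1)$. By (3), $T_{t_n}m\to m$. Hence $H$ is convex, and $T_t$ preserves midpoints and excesses in $H$.

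Take $y,b,c\in H$ and $h>0$. Write (13) for $y,b,c$, with $M=\lfloor1/\tau\rfloor$ and $k=\lfloor h/\tau\rfloor$. Multiply by $\tau$ and let $\tau\downarrow0$. The right side tends to $0$, because $T_1$ is isometric on $H$. The left side tends to
$$\int_0^1\big[E(T_ry;T_rb,T_rc)-E(T_{r+h}y;T_rb,T_rc)\big]dr=E(y;b,c)-E(T_hy;b,c).$$
Since $y\in H$ is arbitrary, $h\mapsto E(T_hy;b,c)$ is nondecreasing. It tends to its initial value along $(t_n)$, so it is constant. It follows that the closed set
$$F=\{y\in H:\ E(y;b,c)=E(a;b,c)\ \ \forall b,c\in H\}$$
contains $a$ and is mapped into itself by each $T_t$. For $t\ge s_n$ we have $d(T_tx,F)\le d(T_{s_n}x,a)$, so $d(T_tx,F)\to0$.

We check that $F$ is convex. Let $y,z\in F$, with midpoint $m$. For $b\in H$, we have $E(z;y,b)=E(y;y,b)=0$. By Theorem 1(iii), also $E(b;y,z)=0$. That is,
$$d(m,b)^2=\tfrac12d(y,b)^2+\tfrac12d(z,b)^2-\tfrac14d(y,z)^2\qquad\forall b\in H.$$
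Therefore $E(m;b,c)=\frac12E(y;b,c)+\frac12E(z;b,c)$ for $b,c\in H$, and $m\in F$.

It remains to embed $F$ in a Hilbert space. By the definition of $F$, the kernel
$$K(y,z)=\tfrac12\big[d(a,y)^2+d(a,z)^2-d(y,z)^2\big]$$
is affine along geodesics of $F$ in each argument. Take $y_1,\dots,y_n\in F$ and probability vectors $\lambda,\mu$. Let $y$ and $z$ be the corresponding successive geodesic averages. Then
$$\sum_{i,j}(\lambda_i-\mu_i)(\lambda_j-\mu_j)K(y_i,y_j)=d(y,z)^2\ge0.$$
Since $K(a,\cdot)=0$, any coefficients can be completed at $a$ so that their sum is zero. Thus $K$ is positive semidefinite, and it defines an isometric embedding of $F$ in a Hilbert space. The image is convex because $F$ is geodesic.

ii) Now $F$ is isometric to a subset of $\mathbb R$. Regard $u(t)=T_ta$ as a bounded continuous real function. For each $h$, the number $|u(t+h)-u(t)|$ does not depend on $t$. If it were positive, the difference would have constant sign, and $u$ would be unbounded. So $a$ is fixed by the semigroup, and $a\in Z(f)$ by (16). The distance $d(T_tx,a)$ is nonincreasing and tends to $0$ along $(s_n)$, which proves convergence.

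iii) Let $C$ be a closed disc inside the flat triangle, with Euclidean coordinates based at its center. Take $f(x,y)=x_1y_2-x_2y_1$. The center is a solution. The semigroup depends only on $f$ and the metric of $C$, so Proposition 6 in $\mathbb R^2$ shows that it consists of rotations. □

Our last result concerns the projected subgradient method

$$z_{k+1}=P_C\big(\exp_{z_k}(-\alpha_kv_k)\big),\qquad v_k\in R_f(z_k),\tag{25}$$

where $z_0\in C$ and $P_C$ is the metric projection. Since $S_f\subset R_f$, one may take for $v_k$ any subgradient of $f(z_k,\cdot)$ at $z_k$. We pass from trajectories to iterates by the usual limiting argument, as in [4].

**Theorem 6.** *Let $X$ be a Hadamard manifold. Suppose that $C$ contains no flat triangle, which holds if all sectional curvatures are negative. Let $f$ be admissible with $Z(f)\ne\emptyset$, and let $\alpha_k>0$ satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. If the sequences $(z_k)$ and $(\|v_k\|)$ in (25) are bounded, then $(z_k)$ converges to a point of $Z(f)$.*

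*Proof.* Fix $y\in C$ and $v\in R_f(y)$. The projection is nonexpansive, and the Hessian of $d(\cdot,y)^2$ is bounded on bounded sets. Taylor's formula and the monotonicity of $R_f$ give a constant $c$, depending on $y$, such that

$$d(z_{k+1},y)^2-d(z_k,y)^2\le2\alpha_k\langle v_k,\log_{z_k}y\rangle+c\alpha_k^2\le-2\alpha_k\langle v,\log_yz_k\rangle+c\alpha_k^2.\tag{26}$$

For $y\in Z(f)$ we may take $v=0$, so $d(z_k,y)$ converges for each such $y$.

Let $\zeta:[0,\infty)\to C$ be the piecewise geodesic curve which passes through $z_k$ at time $t_k=\sum_{j<k}\alpha_j$. It is bounded and Lipschitz, since $d(z_k,z_{k+1})\le\alpha_k\|v_k\|$. By the Arzelà–Ascoli theorem, a subsequence of the curves $\zeta(t_k+\cdot)$ converges locally uniformly to a curve $z$. Adding the inequalities (26) and passing to the limit shows that $z$ satisfies (17). By Proposition 6 and Theorem 5(ii), $z(t)$ converges to some $q\in Z(f)$.

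Since $\alpha_k\to0$, each $z(t)$ is a cluster point of $(z_k)$, and hence so is $q$. As $d(z_k,q)$ converges, its limit is $0$. □

We remark that $(z_k)$ is automatically bounded when $C$ is bounded. If each $f(x,\cdot)$ is the restriction of a $G$-Lipschitz convex function on $X$, one can also choose $\|v_k\|\le G$. The geometric hypothesis cannot be dropped. For $f(x,y)=x_1y_2-x_2y_1$ on $\mathbb R^2$ we have $|z_{k+1}|^2=(1+\alpha_k^2)|z_k|^2$. So all the other assumptions hold, but iterates starting at $z_0\ne0$ stay away from the only solution.

We do not know whether the weak convergence in Theorem 4 can fail to be metric convergence when $C$ is not locally compact.
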